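# A short route to $C^{1,\omega(\cdot)}$-regularity from selections of the subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourani, Thibault and Zagrodny proved that an essentially directionally smooth function on an open convex subset of a Banach space is strictly differentiable, $\mathcal C^1$ or $\mathcal C^{1,\omega(\cdot)}$ when a densely defined selection of its subdifferential satisfies the corresponding continuity-like condition. We derive their theorem, in its full generality, from one inequality for functions whose subdifferential densely meets a fixed bounded set. The same inequality gives their integration theorem for locally bounded hypomonotone mappings, with a better constant. We also give a direct proof of their theorem that a subregular, subdifferentially continuous function is locally $\mathcal C^{1,\omega(\cdot)}$ when its subdifferential has the Aubin property with modulus $\omega(\cdot)$.

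## 1. Introduction

Let $U$ be a nonempty open convex subset of a real Banach space $X$, and let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (lsc) on $U$. Suppose that a subgradient $\sigma(q)\in\partial f(q)$ is given at each point of a dense subset $Q$ of $U$, and that

$$\sigma(y)\in\partial f(x)+\rho(x,y)\mathbb B_{X^*}\quad\text{for all }x,y\in Q, \tag{1.1}$$

where $\rho(x,y)$ is small when $x$ is close to $y$. To deduce that $f$ is smooth, one must be able to recover $f$ from its subgradients. Recovery from the subdifferential is classical for convex functions [11], and Thibault and Zagrodny [12] extended it to essentially directionally smooth (eds) functions. For that class, Jourani, Thibault and Zagrodny [5, Theorem 4.2] obtained strict differentiability, $\mathcal C^1$-regularity or $\mathcal C^{1,\omega(\cdot)}$-regularity from (1.1), according to the assumptions on $\rho$ and $\partial$. This is the main theorem of [5], and it is Theorem 4.1 below.

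Our principal purpose is to simplify its proof. The only proof we know in this generality is the original one, which goes through an integration theorem [5, Theorem 4.1]. It first compares $\partial f$ with a hypomonotone mapping by integrating along segments. It then reaches points without subgradients by a directional approximation, and integrates again to compare $f$ with a convex function. Finally it takes that convex function to be linear.

We compare $\partial f$ with a *fixed bounded set* $\Sigma\subset X^*$ instead. If $f$ is eds and $\partial f$ meets $\Sigma$ on a dense subset of an open convex set $V\subset U$, then

$$f(v)-f(u)\geqslant\inf_{x^*\in\Sigma}\langle x^*,v-u\rangle\quad\text{for all }u,v\in V. \tag{1.2}$$

The right-hand side is continuous in $(u,v)$. It is therefore enough to check (1.2) at points which have subgradients, where it follows at once from the definition of an eds function. The main theorem is obtained by taking for $\Sigma$ a small ball. Hypomonotonicity, directional approximation and the second integration all disappear from its proof. The only external results needed are Ekeland's principle and the fundamental theorem of calculus for absolutely continuous functions. The integration theorem is not lost: applying the inequality in a thin tube around a segment recovers it, with the constant $\mu+2\varepsilon+\gamma$ lowered to $\mu+\varepsilon+\gamma$.

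We also treat the companion result [5, Theorem 5.1] on subregular functions. It extends theorems of Levy and Poliquin [9] and of Bačák, Borwein, Eberhard and Mordukhovich [1], in a line going back to Kenderov [6]. The proof in [5] establishes in turn continuity, Lipschitz continuity and, by weak\* compactness, Clarke regularity. It then appeals to [12] and to the main theorem. We show that none of these steps is needed.

Several ingredients are borrowed. Integration along segments is the method of [5, 12]. The passage from a Lipschitz estimate to differentiability follows [5], except that a Cauchy argument replaces the use of Clarke subgradients. Inequality (1.2) is modelled on a familiar property of minimal weak\* cuscos, the mappings used by Borwein and Moors [2] for essentially smooth Lipschitz functions: if such a mapping densely meets a weak\* closed convex set, then its values lie in that set. Lassonde [7, 8] has another approach to subdifferential determination, based on a duality formula between subderivatives and subdifferentials. No result of these papers is used in our proofs.

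Section 2 fixes notation and Section 3 proves the basic inequality. Section 4 contains the main theorem and the integration theorem. Section 5, which is independent of Sections 3 and 4, deals with subregular functions.

## 2. Preliminaries

We write $B(x,r)$ for an open ball, $\mathbb B_{X^*}$ for the closed dual unit ball and $\operatorname{cl}$ for norm closure. We put $\operatorname{dom}f=\{x:f(x)<+\infty\}$ and $\operatorname{Dom}\partial f=\{x:\partial f(x)\neq\emptyset\}$, and $\operatorname{gph}\partial f$ is the graph of $\partial f$.

As in [5], $\partial$ denotes a *presubdifferential*. It assigns sets $\partial f(x)\subset X^*$ subject to the following rules.

- **(P1)** $\operatorname{Dom}\partial f\subset\operatorname{dom}f$.
- **(P2)** $\partial f(x)$ depends only on the values of $f$ near $x$.
- **(P3)** For lsc convex functions, $\partial$ is the subdifferential of convex analysis.
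- **(P4)** Suppose that $f$ is lsc near $x\in\operatorname{dom}f$, that $g$ is finite, convex and continuous near $x$, and that $f+g$ has a local minimum at $x$. Then there are $(x_k,x_k^*)\in\operatorname{gph}\partial f$ such that $x_k\to x$, $f(x_k)\to f(x)$, and $(x_k^*)$ converges weak\* to an element of $-\partial g(x)$.

A function $f$ is *strictly Fréchet differentiable* at $x$, with derivative $Df(x)=p\in X^*$, if for each $\eta>0$ the function $f-p$ is finite and $\eta$-Lipschitz on some neighbourhood of $x$. In that case the Clarke directional derivative $\limsup_{y\to x,\,t\downarrow0}t^{-1}[f(y+th)-f(y)]$ equals $\langle p,h\rangle$ for every $h$. Hence the Clarke subdifferential is

$$\partial_Cf(x)=\{Df(x)\}. \tag{2.1}$$

Let $\mathcal M$ be the set of functions $\omega:[0,+\infty[\to[0,+\infty[$ which vanish at $0$ and are continuous there. For $\omega\in\mathcal M$, a Fréchet differentiable function is of class $\mathcal C^{1,\omega(\cdot)}$ if locally $\|Df(x)-Df(y)\|\leqslant K\omega(\|x-y\|)$ for some constant $K$. If $\omega(t)=ct^\alpha$ with $\alpha>1$, then $Df$ has derivative zero, so such a function on an open convex set is continuous and affine. This applies to Theorems 4.1(d) and 5.1 below.

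We use Ekeland's principle [4] in the following form. If $F$ is lsc and bounded below on a complete metric space, $F(v)<+\infty$ and $\lambda>0$, then there is a point $z$ which minimizes $F+\lambda d(\cdot,z)$ and satisfies $F(z)+\lambda d(z,v)\leqslant F(v)$.

The next fact is well known. In [5] it is deduced from Zagrodny's mean value theorem [13], but the standard variational argument suffices.

**Proposition 2.1.** *If $f$ is lsc on $U$ and $v\in U\cap\operatorname{dom}f$, then there are $v_k\in\operatorname{Dom}\partial f$ with $v_k\to v$ and $f(v_k)\to f(v)$.*

*Proof.* Take a closed ball in $U$, with centre $v$ and radius $r>0$, on which $f\geqslant f(v)-1$. For an integer $k>1/r$, Ekeland's principle on this ball gives a minimizer $z$ of $f+k\|\cdot-z\|$ with $f(z)+k\|z-v\|\leqslant f(v)$. Then $\|z-v\|\leqslant1/k<r$, so $z$ is interior to the ball and (P4) applies. It gives $v_k\in\operatorname{Dom}\partial f$ with $\|v_k-v\|\leqslant2/k$ and $f(v_k)\leqslant f(v)+1/k$. Lower semicontinuity now gives $f(v_k)\to f(v)$. □

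## 3. Essentially directionally smooth functions and bounded sets of subgradients

For $u,v\in U$ and $t\in[0,1]$, put $x(t)=u+t(v-u)$ and $f_{u,v}(t)=f(x(t))$. The right derivative of $f_{u,v}$ is denoted by $f'_{u,v}(t;1)$.

**Definition 3.1** ([12]; [5, Definition 3.1]). Let $\mu>0$, and let $f$ be lsc on $U$ with $U\cap\operatorname{dom}f\ne\emptyset$. The function $f$ is *$\partial,\mu$-eds on $U$ relative to $\operatorname{Dom}\partial f$* if the following hold for every $u\in U\cap\operatorname{Dom}\partial f$.

(i) If $v\in U\cap\operatorname{dom}f$, then $f_{u,v}$ is finite and continuous on $[0,1]$.

(ii) If $v\in U\cap\operatorname{Dom}\partial f$, then there is a partition $0=t_0<\dots<t_n=1$ such that $f_{u,v}$ is absolutely continuous on the compact subintervals of each $]t_{i-1},t_i[$.

(iii) If $v\in U\cap\operatorname{Dom}\partial f$ and $v\neq u$, then almost every $t\in[0,1]$ has this property: for every sequence $(x_k,x_k^*)\in\operatorname{gph}\partial f$ with $x_k\to x(t)$, some $w\in\,]x(t),v]$ satisfies

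$$\limsup_{k\to\infty}\langle x_k^*,w-x_k\rangle\leqslant\|w-x(t)\|\big(\|v-u\|^{-1}f'_{u,v}(t;1)+\mu\big).$$

It is *$\partial$-eds on $U$ relative to $\operatorname{Dom}\partial f$* if this holds for every $\mu>0$.

Here is the basic inequality.

**Proposition 3.1.** *Let $f$ be $\partial,\mu$-eds on $U$ relative to $\operatorname{Dom}\partial f$. Let $V\subset U$ be open and convex, and let $\Sigma\subset X^*$ be nonempty and bounded. Assume that each point of $V\cap\operatorname{dom}f$ is a limit of points $q$ with $\partial f(q)\cap\Sigma\neq\emptyset$. Then, for all $u\in V\cap\operatorname{cl}\operatorname{dom}f$ and $v\in V$,*

$$f(v)\geqslant f(u)+\inf_{x^*\in\Sigma}\langle x^*,v-u\rangle-\mu\|v-u\|. \tag{3.1}$$

*Proof.* Put $m(h)=\inf_{x^*\in\Sigma}\langle x^*,h\rangle-\mu\|h\|$. This function is continuous, because $\Sigma$ is bounded.

First let $u,v\in V\cap\operatorname{Dom}\partial f$. We may assume $u\ne v$. By (i), $[u,v]\subset V\cap\operatorname{dom}f$. So for $t$ as in (iii) we can choose $x_k\to x(t)$ and $x_k^*\in\partial f(x_k)\cap\Sigma$. Write the point given by (iii) as $w=x(t)+\lambda(v-u)$ with $\lambda>0$. Since $(x_k^*)$ is bounded,

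$$\lambda\inf_{x^*\in\Sigma}\langle x^*,v-u\rangle\leqslant\limsup_{k\to\infty}\langle x_k^*,w-x_k\rangle\leqslant\lambda\big(f'_{u,v}(t;1)+\mu\|v-u\|\big).$$

Thus $f'_{u,v}(t;1)\geqslant m(v-u)$ almost everywhere. The function $t\mapsto f_{u,v}(t)-t\,m(v-u)$ is therefore nondecreasing on each $]t_{i-1},t_i[$ by (ii), and on $[0,1]$ by continuity. This gives (3.1).

In the general case we may assume $f(v)<+\infty$. Proposition 2.1 gives $u_k,v_k\in V\cap\operatorname{Dom}\partial f$ with $u_k\to u$, $v_k\to v$ and $f(v_k)\to f(v)$. Hence

$$f(u)\leqslant\liminf_{k\to\infty} f(u_k)\leqslant\lim_{k\to\infty}\big(f(v_k)-m(v_k-u_k)\big)=f(v)-m(v-u).\qquad\square$$

**Corollary 3.1.** *Let $f$ be $\partial$-eds on $U$ relative to $\operatorname{Dom}\partial f$, let $V\subset U$ be nonempty, open and convex, and let $p\in X^*$ and $\eta\geqslant0$. If $p\in\partial f(q)+\eta\mathbb B_{X^*}$ for all $q$ in a dense subset of $V$, then $f-p$ is finite and $\eta$-Lipschitz on $V$.*

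*Proof.* By (P1), $V\subset\operatorname{cl}\operatorname{dom}f$. Taking $\Sigma=p+\eta\mathbb B_{X^*}$ in (3.1) and letting $\mu\downarrow0$, we get $(f-p)(u)\leqslant(f-p)(v)+\eta\|u-v\|$ for all $u,v\in V$. A choice of $v$ in $\operatorname{dom}f$ shows that $f$ is finite on $V$. □

## 4. Selections of subdifferentials of eds functions

We can now prove the main theorem. In [5], assertion (c) carries the further assumption $\partial f\subset\partial_Cf$.

**Theorem 4.1** ([5, Theorem 4.2]). *Let $f$ be $\partial$-eds on $U$ relative to $\operatorname{Dom}\partial f$, and let $Q$ be a dense subset of $U$. Let $\rho:Q\times Q\to[0,+\infty[$ be such that, for each $y\in Q$, $\rho(y,y)=0$ and $\rho(\cdot,y)$ is continuous at $y$ relative to $Q$. Assume that a selection $\sigma$ of $\partial f$ on $Q$ satisfies* (1.1).

(a) *At every $q\in Q$, the function $f$ is strictly Fréchet differentiable and $Df(q)=\sigma(q)$.*

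(b) *If $\partial f\subset\partial_Cf$, then $\partial f(q)=\{Df(q)\}$ for every $q\in Q$.*

(c) *Suppose that $\rho$ extends to a nonnegative function on $U\times U$ which vanishes and is jointly continuous at each point of the diagonal. Then $f$ is $\mathcal C^1$ on $U$, and $Df(x)=\lim_{Q\ni y\to x}\sigma(y)$ for every $x\in U$.*

(d) *Suppose that $\partial f\subset\partial_Cf$ and $\rho(x,y)=\omega(\|x-y\|)$ with $\omega\in\mathcal M$. If $Q=U$, or if $\omega$ is upper semicontinuous, then $f$ is $\mathcal C^{1,\omega(\cdot)}$ on $U$, with*

$$\|Df(x)-Df(y)\|\leqslant\omega(\|x-y\|)\quad\text{for all }x,y\in U. \tag{4.1}$$

*Proof.* (a) Given $y\in Q$ and $\eta>0$, take an open ball $V\subset U$ about $y$ such that $\rho(\cdot,y)\leqslant\eta$ on $Q\cap V$. By (1.1) and Corollary 3.1, $f-\sigma(y)$ is finite and $\eta$-Lipschitz on $V$. This is the assertion.

(b) By (a) and (2.1), $\sigma(q)\in\partial f(q)\subset\partial_Cf(q)=\{\sigma(q)\}$.

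(c) Given $x\in U$ and $\eta>0$, take an open ball $V\subset U$ about $x$ such that $\rho\leqslant\eta$ on $V\times V$. By Corollary 3.1,

$$f-\sigma(y)\ \text{ is finite and $\eta$-Lipschitz on $V$, for every }y\in Q\cap V. \tag{4.2}$$

Subtracting two of these functions gives $\|\sigma(y)-\sigma(y')\|\leqslant2\eta$ for $y,y'\in Q\cap V$. Since $\eta$ is arbitrary, the Cauchy criterion shows that $p=\lim_{Q\ni y\to x}\sigma(y)$ exists. Letting $y\to x$ in (4.2), we see that $f-p$ is $\eta$-Lipschitz on $V$. Hence $f$ is strictly Fréchet differentiable at $x$, with $Df(x)=p$.

This holds at every point of $U$. The same Lipschitz bound then gives $\|Df(z)-Df(x)\|\leqslant\eta$ for $z\in V$, so $Df$ is continuous.

(d) By (c), $f$ is $\mathcal C^1$ on $U$. By (a) and (b), inclusion (1.1) is exactly inequality (4.1) for $x,y\in Q$. If $Q=U$ we are done. Otherwise the inequality passes to $U$, since $Df$ is continuous and $\omega$ is upper semicontinuous. □

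The proof of the main theorem is complete. We next show that Proposition 3.1 also gives the integration theorem which we have bypassed.

A mapping $M:S\rightrightarrows X^*$, with $S\subset X$, is *$\varepsilon$-hypomonotone with power* 1 if

$$\langle x^*-y^*,x-y\rangle\geqslant-\varepsilon\|x-y\|\quad\text{whenever }x^*\in M(x),\ y^*\in M(y).$$

It is *locally bounded* if each point of $S$ has a neighbourhood $W$ such that $M(S\cap W)$ is bounded.

In [5], assertion (a) below has $2\varepsilon$ in place of $\varepsilon$ unless $\partial f(u)\ne\emptyset$. The scales $s$ and $s^2$ in the proof are taken from the directional approximation used there.

**Theorem 4.2** (cf. [5, Theorem 4.1]). *Let $f$ be $\partial,\mu$-eds on $U$ relative to $\operatorname{Dom}\partial f$, let $\varepsilon,\gamma\geqslant0$, and let $Q\subset U$ satisfy $U\cap\operatorname{cl}\operatorname{dom}f\subset S:=U\cap\operatorname{cl}Q$.*

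(a) *Let $M:S\rightrightarrows X^*$ be nonempty-valued, locally bounded and $\varepsilon$-hypomonotone with power* 1, *and assume that*

$$(\partial f(q)+\gamma\mathbb B_{X^*})\cap M(q)\neq\emptyset\quad\text{for all }q\in Q. \tag{4.3}$$

*Then $f$ is finite on $S$ and, for all $u\in S$, $u^*\in M(u)$ and $v\in U$,*

$$f(v)\geqslant f(u)+\langle u^*,v-u\rangle-(\mu+\varepsilon+\gamma)\|v-u\|. \tag{4.4}$$

(b) *Suppose that $Q$ is dense in $U$ and that* (4.3) *holds with $M=\partial g$, where $g:U\to\mathbb R$ is convex and continuous. Then $f-g$ is finite and $(\mu+\gamma)$-Lipschitz on $U$.*

*Proof.* (a) Fix $u\in S$ and $u^*\in M(u)$. It suffices to prove (4.4) for $v$ in the nonempty set $U\cap\operatorname{dom}f$, and this also shows that $f(u)$ is finite. Put $h=v-u$.

By (4.3) and Definition 3.1(i), $[q,v]\subset\operatorname{dom}f$ for every $q\in Q$. Letting $q\to u$ gives $[u,v]\subset U\cap\operatorname{cl}\operatorname{dom}f\subset S$. By compactness, there are an open neighbourhood $W\subset U$ of $[u,v]$ and a constant $\beta$ such that $\|y^*-u^*\|\leqslant\beta$ for all $y^*\in M(S\cap W)$.

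For small $s\in\,]0,1[$, the open convex set $V=[u+sh,v]+B(0,s^2)$ lies in $W$. Each $q\in Q\cap V$ can be written as $q=u+t(h+z)$ with $t\in[s,1]$ and $\|z\|\leqslant s$. For $y^*\in M(q)$, hypomonotonicity gives $\langle y^*-u^*,h+z\rangle\geqslant-\varepsilon\|h+z\|$, and hence

$$\langle y^*,h\rangle\geqslant\langle u^*,h\rangle-\varepsilon\|h\|-(\beta+\varepsilon)s.$$

By (4.3), $\partial f$ meets the bounded set $\Sigma=M(Q\cap V)+\gamma\mathbb B_{X^*}$ at every point of $Q\cap V$, and the closure of $Q\cap V$ contains $V\cap\operatorname{dom}f$. Proposition 3.1, applied to $u+sh$ and $v$, yields

$$f(v)\geqslant f(u+sh)+(1-s)\big(\langle u^*,h\rangle-(\mu+\varepsilon+\gamma)\|h\|-(\beta+\varepsilon)s\big).$$

Letting $s\downarrow0$ and using lower semicontinuity at $u$, we obtain (4.4).

(b) The subdifferential of a continuous convex function is nonempty-valued, locally bounded and monotone (see [10]). So (a) applies with $S=U$ and $\varepsilon=0$, and $f$ is finite on $U$.

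We finish with the subdivision argument familiar from the integration of convex subdifferentials. Fix $u,v\in U$, $u^*\in\partial g(u)$ and $v^*\in\partial g(v)$. Put $h=v-u$ and $x_i=u+(i/n)h$ for $0\leqslant i\leqslant n$. Choose $x_i^*\in\partial g(x_i)$ with $x_0^*=u^*$ and $x_n^*=v^*$. Since $g(x_{i+1})-g(x_i)\leqslant\langle x_{i+1}^*,h\rangle/n$, inequality (4.4) gives

$$(f-g)(x_{i+1})-(f-g)(x_i)\geqslant\tfrac1n\langle x_i^*-x_{i+1}^*,h\rangle-\tfrac1n(\mu+\gamma)\|h\|.$$

Summing over $i$, we obtain

$$(f-g)(v)-(f-g)(u)\geqslant\tfrac1n\langle u^*-v^*,h\rangle-(\mu+\gamma)\|h\|.$$

Let $n\to\infty$, and then exchange $u$ and $v$. □

## 5. The Aubin property for subdifferentials of subregular functions

In this section $X$ may be any real normed space, $f$ need not be lsc, and only (P1) is required of $\partial$. The statement in [5] assumes in addition that $X$ is complete, that $f$ is lsc, and that $\partial$ is a presubdifferential contained in $\partial_C$.

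**Definition 5.1** ([5, Definitions 5.2 and 5.3]). Let $a^*\in\partial f(a)$ and $\varphi\in\mathcal M$. The function $f$ is *$\partial^{1,\varphi(\cdot)}$-subregular at $a$ for $a^*$* if there is $\delta>0$ such that

$$f(y)\geqslant f(x)+\langle x^*,y-x\rangle-\|y-x\|\varphi(\|y-x\|) \tag{5.1}$$

whenever $x,y\in B(a,\delta)$, $x^*\in\partial f(x)\cap B(a^*,\delta)$ and $|f(x)-f(a)|<\delta$. It is *subdifferentially continuous at $a$ for $a^*$* if $f(x)\to f(a)$ as $(x,x^*)\to(a,a^*)$ in norm within $\operatorname{gph}\partial f$.

Prox-regularity corresponds to $\varphi(t)=ct$. The proof below traps $f$ between two first-order estimates, as in the usual argument that a function which is both semiconvex and semiconcave is smooth (see [3] and [5, Section 6]). Here the Aubin property supplies the upper estimate.

**Theorem 5.1** (cf. [5, Theorem 5.1]). *Let $f:X\to\mathbb R\cup\{+\infty\}$ be $\partial^{1,\varphi(\cdot)}$-subregular and subdifferentially continuous at $a$ for $a^*\in\partial f(a)$. Assume that there are $\omega\in\mathcal M$, $r_0>0$ and a neighbourhood $W$ of $a$ such that*

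$$\partial f(x)\cap B(a^*,r_0)\subset\partial f(y)+\omega(\|x-y\|)\mathbb B_{X^*}\quad\text{for all }x,y\in W. \tag{5.2}$$

*Then $f$ is $\mathcal C^{1,\omega(\cdot)}$ near $a$.*

*Proof.* By subdifferential continuity, there is $r\in\,]0,r_0]$ such that (5.1) holds for all $x,y\in B(a,r)$ and $x^*\in\partial f(x)\cap B(a^*,r)$. Take an open ball $V\subset W\cap B(a,r)$ about $a$ such that $\omega(\|x-y\|)<r/2$ for all $x,y\in V$. By (5.2) applied to $a^*\in\partial f(a)$, each $x\in V$ has a subgradient $\sigma(x)\in B(a^*,r/2)$. In particular, $f$ is finite on $V$.

Let $x,y\in V$ and $d=\|y-x\|$. By (5.2) there is $y^*\in\partial f(y)$ with

$$\|y^*-\sigma(x)\|\leqslant\omega(d), \tag{5.3}$$

and then $y^*\in B(a^*,r)$. Applying (5.1) at $(x,\sigma(x))$ and at $(y,y^*)$ gives

$$-d\,\varphi(d)\leqslant f(y)-f(x)-\langle\sigma(x),y-x\rangle\leqslant d\,\big(\varphi(d)+\omega(d)\big).$$

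So $f$ is Fréchet differentiable on $V$, with $Df=\sigma$.

Finally, test (5.1) at $(y,y^*)$ against the points $y+th$ and let $t\downarrow0$. This gives $\langle y^*,h\rangle\leqslant\langle Df(y),h\rangle$ for every $h\in X$, so $y^*=Df(y)$. Now (5.3) reads $\|Df(y)-Df(x)\|\leqslant\omega(\|y-x\|)$. □

## References

1. M. Bačák, J. M. Borwein, A. Eberhard and B. S. Mordukhovich, 'Infimal convolutions and Lipschitzian properties of subdifferentials for prox-regular functions in Hilbert spaces', *J. Convex Anal.* 17 (2010) 737–763.
2. J. M. Borwein and W. B. Moors, 'Essentially smooth Lipschitz functions', *J. Funct. Anal.* 149 (1997) 305–351.
3. P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.
4. I. Ekeland, 'On the variational principle', *J. Math. Anal. Appl.* 47 (1974) 324–353.
5. A. Jourani, L. Thibault and D. Zagrodny, '$C^{1,\omega(\cdot)}$-regularity and Lipschitz-like properties of subdifferential', *Proc. London Math. Soc.* (2012), doi:10.1112/plms/pdr062.
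6. P. Kenderov, 'Semi-continuity of set-valued monotone mappings', *Fund. Math.* 88 (1975) 61–69.
7. M. Lassonde, 'Upper semismooth functions and the subdifferential determination property', arXiv:1703.03069.
8. M. Lassonde, 'Links between functions and subdifferentials', arXiv:1802.06303.
9. A. Levy and R. A. Poliquin, 'Characterizing the single-valuedness of multifunctions', *Set-Valued Anal.* 5 (1997) 351–364.
10. R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd edn, Lecture Notes in Mathematics 1364, Springer, Berlin, 1993.
11. R. T. Rockafellar, 'On the maximal monotonicity of subdifferential mappings', *Pacific J. Math.* 33 (1970) 209–216.
12. L. Thibault and D. Zagrodny, 'Subdifferential determination of essentially directionally smooth functions in Banach space', *SIAM J. Optim.* 20 (2010) 2300–2326.
13. D. Zagrodny, 'Approximate mean value theorem for upper subderivatives', *Nonlinear Anal.* 12 (1988) 1413–1428.
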